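# Accelerated Safe Gradient Flow Without Convexity: The Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines the deterministic first-order complexity of nonconvex optimization with inequality constraints, as a function of a stationarity tolerance $\epsilon$ and a complementarity tolerance $\delta\ge\epsilon^2$. We assume Lipschitz Hessians and uniform versions of the two constraint qualifications that make the safe gradient flow well posed. A restarted, discrete-time accelerated safe gradient flow finds an $(\epsilon,\delta)$-KKT point in $O(\epsilon^{-7/4}+\epsilon^{-1}\delta^{-1/2})$ queries, all of them feasible. A matching lower bound holds for every deterministic method, safe or not. Hence the optimal unconstrained rate survives exactly when $\delta\gtrsim\epsilon^{3/2}$, and acceleration disappears at $\delta=\epsilon^2$. The main idea is that a barrier gain matched to the restart period leaves enough feasible room to exploit negative curvature.

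## I. Introduction

The safe gradient flow (SGF) [1] solves nonlinear programs without leaving the feasible set, by treating each constraint as a control barrier function (CBF). It does not require convexity. Its vector field is locally Lipschitz under the Mangasarian–Fromovitz constraint qualification (MFCQ) and the constant rank condition (CRC). Related discrete-time methods remain feasible and reach $\epsilon$-stationarity in $O(\epsilon^{-2})$ steps [2], [3].

Gao and Martínez [4] added momentum to the SGF. For strongly convex problems, their accelerated safe gradient flow (A-SGF) keeps Nesterov's rate when the first barrier gain equals that rate and the second is large. Muehlebach and Jordan [5] also constrain the velocity of a momentum method. Their iterates may be infeasible, and their accelerated rates require convexity. In unconstrained problems, however, momentum helps even without convexity. With Lipschitz Hessians it improves $\epsilon^{-2}$ to $\epsilon^{-7/4}$ [6]–[9], which is optimal for deterministic methods [10].

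Whether this gain survives constraints depends on how stationarity is measured. The exponent $7/4$ is known for bound and conic constraints under relaxed or scaled optimality conditions [11], [12]. The two closest results are recent. The framework of [13] attains $O(\epsilon^{-7/4})$ under nonlinear constraints with strictly feasible iterates. Its criticality measure is the decrease permitted by the linearized constraints, which corresponds to a complementarity tolerance $\delta$ of order $\epsilon$. In contrast, [14] proves an $\Omega(\epsilon^{-2})$ barrier, despite higher-order smoothness, for normal-cone stationarity, which corresponds to $\delta=0$.

We find the complete transition between these two regimes. For an initial objective gap $\Delta$ and every $\delta\ge\epsilon^2$, the complexity is
$$\Theta\big(\Delta\,\epsilon^{-7/4}+\Delta\,\epsilon^{-1}\delta^{-1/2}\big).$$
There are three contributions. First, we construct a discrete-time A-SGF that uses no Hessians and queries only feasible points. Second, we show that it attains this rate under uniform MFCQ and CRC (Theorem IV.5). The bound needs neither linear independence nor strict complementarity, and has no explicit dependence on the dimension or the number of constraints. Third, we prove that the second term is unavoidable already for a quadratic on a known box (Theorem V.2). The first term is unavoidable by [10].

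The rate-matched gain comes from [4], and filtering the next velocity from [5]. Restarting and averaging follow [7]–[9], exploiting curvature along chords follows [6], and our restoration step is a second-order correction of the kind used in feasible SQP [15]. The new element is the role of the barrier. It prevents any predicted slack from losing more than one eighth of its value between restarts. Every past iterate can therefore be reflected through the last one and made feasible by a small correction. If no reflection lowers the objective, the complementarity residual must be small.

*Notation.* We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Inequalities and absolute values of vectors are entrywise. The matrix $\nabla h(x)\in\mathbb R^{n\times k}$ has columns $\nabla h_i(x)$. A bar denotes the average over $t=0,\dots,T-1$.

## II. Preliminaries and Problem Formulation

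### A. Constrained Optimization and Approximate Optimality

Consider
$$\min_{x\in\mathbb R^n}J(x)\qquad\text{s.t.}\quad h_i(x)\ge0,\quad i\in[k],\tag{1}$$
with feasible set $\mathcal C$. A *query* at $x$ returns $J,h,\nabla J,\nabla h$ at $x$. A method is *safe* if all its queries and its output lie in $\mathcal C$.

**Assumption II.1** (Smoothness). The maps $\nabla J$ and $\nabla^2J$ are $L$-Lipschitz, with $L\ge1$. The maps $\nabla h_i$ and $\nabla^2h_i$ are $H_i$-Lipschitz, with $H=(H_i)\ge0$. The initial point $x_{\rm in}\in\mathcal C$ satisfies $J(x_{\rm in})-\inf_{\mathcal C}J\le\Delta$, with $\Delta\ge1$. •

**Definition II.2** (Approximate KKT point). A point $x\in\mathcal C$ is an *$(\epsilon,\delta)$-KKT point* if some $\lambda\ge0$ satisfies
$$\|\nabla J(x)-\nabla h(x)\lambda\|\le\epsilon,\qquad \lambda^\top h(x)\le\delta.\quad\bullet$$

### B. Constraint Qualifications

The MFCQ holds at $x$ if some $d$ has $\nabla h_i(x)^\top d>0$ for every active $i$. The CRC holds at $x$ if every subfamily of the active gradients has constant rank near $x$. Complexity bounds require quantitative versions. Define the nearly active set
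$$\mathcal I(x):=\{i\in[k]\mid L\,h_i(x)\le\|\nabla h_i(x)\|+H_i\}.$$

**Assumption II.3** (Uniform MFCQ and CRC). The following hold at every $x\in\mathcal C$.

(i) There is $d$ with $(1+\|\nabla J(x)\|)\|d\|\le L$ and $\nabla h_i(x)^\top d\ge H_i$ for all $i\in\mathcal I(x)$.

(ii) For every $\nu\in\mathbb R^k$ supported on $\mathcal I(x)$ and every $y$ with $\|y-x\|\le1/L$, there is $\theta\in\mathbb R^k$ with
$$|\theta|\le L\|y-x\|\,|\nu|,\qquad \|\nabla h(y)(\nu-\theta)-\nabla h(x)\nu\|\le L\|y-x\|\,\|\nabla h(x)\nu\|.\quad\bullet$$

We denote by $d(x)$ the least-norm vector satisfying (i). When $\nabla h(x)\nu=0$, condition (ii) says that this linear dependence persists near $x$. Every system of affine constraints satisfies the assumption with $H=0$, $d=0$ and $\theta=0$. On compact feasible sets, it follows from the qualifications used in [1], [4].

**Proposition II.4** (MFCQ and CRC suffice). *Let $\mathcal C$ be compact, let $J$ and $h$ be $C^3$, and let MFCQ and CRC hold on $\mathcal C$. After modifying the data away from $\mathcal C$, Assumptions II.1 and II.3 hold for some $L,H,\Delta$.*

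*Proof.* Take a smooth, compactly supported $\chi:\mathbb R^n\to[0,1]$ equal to $1$ near $\mathcal C$. Replacing $J$ by $\chi J$ and $h_i$ by $\chi h_i-(1-\chi)$ preserves $\mathcal C$ and gives Assumption II.1.

Fix a point of $\mathcal C$ with active set $I$. Choose a closed ball $\mathcal U$ around it on which the other constraints are positive, one MFCQ direction works for $I$, and all subfamilies of $I$ have constant rank. For large $L$, both $\mathcal I(x)\subseteq I$ and (i) hold on $\mathcal U\cap\mathcal C$.

The minimal dependent subfamilies $S\subseteq I$ are the same throughout $\mathcal U$. Each has a unique kernel vector $\nu^S(x)$ with support $S$ and first nonzero entry $1$. Its entries on $S$ are $C^1$ and never vanish. Their signs are therefore constant, and $|\nu^S(y)-\nu^S(x)|\le L\|y-x\||\nu^S(x)|$ on $\mathcal U$ for large $L$.

Say that $\mu$ *conforms* to $\nu$ if $\mu_i\nu_i>0$ whenever $\mu_i\ne0$. Given $\nu$ supported on $I$, repeatedly subtract the largest multiple of a conforming $\pm\nu^S(x)$ that reverses no sign. Each subtraction shrinks the support, so we reach
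$$\nu=\sum_S\beta_S\nu^S(x)+\nu',$$
where all terms conform to $\nu$ and no $\pm\nu^S$ conforms to $\nu'$.

Every nonzero vector in a subspace has a conforming vector of minimal nonempty support in that subspace [16]. Hence $\nabla h(z)\mu\ne0$ for all $z\in\mathcal U$ and all nonzero $\mu$ conforming to $\nu'$. There are finitely many sign patterns, so compactness gives $\|\nu'\|\le K\|\nabla h(x)\nu'\|=K\|\nabla h(x)\nu\|$, with $K$ depending only on $\mathcal U$.

Set $\theta=\sum_S\beta_S(\nu^S(x)-\nu^S(y))$. Then $|\theta|\le L\|y-x\||\nu|$, and
$$\nabla h(y)(\nu-\theta)-\nabla h(x)\nu=(\nabla h(y)-\nabla h(x))\nu'.$$
This gives (ii) on $\mathcal U$ for large $L$. Finally, cover $\mathcal C$ by finitely many concentric balls of half the radii, and enlarge $L$. ∎

### C. Safe Gradient Flow

The SGF with gain $\alpha>0$ is $\dot x=\mathcal G_\alpha(x)$, where $\mathcal G_\alpha(x)$ is the projection of $-\nabla J(x)$ onto $\{\xi\mid\nabla h(x)^\top\xi+\alpha h(x)\ge0\}$.

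**Remark II.1.** The multiplier $\lambda$ of this projection minimizes $\frac12\|\nabla J-\nabla h\lambda\|^2+\alpha\lambda^\top h$ over $\lambda\ge0$. Along the SGF,
$$-\dot J=\|\nabla J-\nabla h\lambda\|^2+\alpha\lambda^\top h.$$
Thus a feasible point with $-\dot J\le\epsilon^2$ is an $(\epsilon,\epsilon^2/\alpha)$-KKT point, and every such KKT point has $-\dot J\le3\epsilon^2$. Choosing $\delta$ amounts to choosing the gain $\alpha=\epsilon^2/\delta$ at which the SGF is nearly at rest. •

### D. Problem Formulation

**Problem 1.** Under Assumptions II.1 and II.3, with $L$ and $H$ known, determine the worst-case number of queries that a deterministic method needs to find an $(\epsilon,\delta)$-KKT point, for $0<\epsilon\le1$ and $\delta\ge\epsilon^2$. Attain this number with a safe method. •

## III. Restarted Accelerated Safe Gradient Flow

This section defines the method and proves that its momentum phase is safe. For a small constant $c\in(0,1)$, set
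$$T=\big\lfloor\min\{\epsilon^{-1/4},\sqrt\delta/\epsilon\}\big\rfloor,\quad s=\frac1{8T},\quad\eta=\frac1{14L},\quad b=c\,\epsilon T,\quad r=Tb.$$
These are the restart period, the barrier gain, the step size, a speed limit and a travel radius. Since $T\ge1$, $\epsilon T^4\le1$ and $\epsilon^2T^2\le\delta$,
$$b\le r\le Tr\le c,\qquad r^2\le c^2\epsilon,\qquad r^3\le cb^2,\qquad b^2\le c^2\delta.\tag{2}$$
In Sections III and IV, $O(\cdot)$ hides constants that depend only on $L$, and not on $c$. We take $c$ small enough in terms of $L$ alone.

**Definition III.1** (Restarted A-SGF). The method runs in epochs. The first has center $x_{\rm in}+4b^2d(x_{\rm in})$. An epoch with center $x_0$ sets $I=\mathcal I(x_0)$ and $d=d(x_0)$, and proceeds as follows.

1. *Momentum.* Set $v_0=0$, $E_0=0$ and $u_{-1}=u_0=h(x_0)-2b^2H$. For $t=0,\dots,T-1$, query $y_t=x_t+v_t/2$ and solve the CBF-QP
$$v_{t+1}=\arg\min_v\ \tfrac12\|v-v_t+\eta\nabla J(y_t)\|^2\quad\text{s.t.}\quad\nabla h(y_t)^\top v+su_t\ge0.\tag{3}$$
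Then update
$$x_{t+1}=x_t+v_{t+1},\quad u_{t+1}=u_t+\nabla h(y_t)^\top v_{t+1},\quad E_{t+1}=E_t-2\eta\nabla J(y_t)^\top v_{t+1}.$$
If $E_{t+1}>b^2$, begin a new epoch at $x_t+\sigma v_{t+1}+4b^2d$, where $\sigma=(b^2-E_t)/(E_{t+1}-E_t)$.

2. *Reflection.* If no restart occurred, the epoch is *stalled*. Put $w_t=u_t+\frac12(u_t-u_{t-1})$. For $t=0,\dots,T-1$, query $q_t=\mathcal R(2x_T-y_t,\,2u_T-w_t)$. If $J(q_t)\le J(x_0)-b^2$, begin a new epoch at $q_t$.

3. *Output.* If no reflection succeeds, return $\hat x=\mathcal R(\bar y,\bar w)$.

The *restoration* $\mathcal R(p,\zeta)$ queries $p'=p+36r^2d$, finds the least-norm $e$ satisfying
$$|h_i(p')+\nabla h_i(x_0)^\top e-\zeta_i|\le\tfrac14\zeta_i+13b^2H_i,\qquad i\in I,\tag{4}$$
and returns $p'+e+32b^2d$. •

All subproblems are convex QPs. The constraint in (3) is the first-order barrier of [4], applied to the predicted slack $u_t$. Restarts take the place of damping, and $s$ is matched to their frequency.

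Let $\mathcal B$ be the closed ball of radius $4r$ around $x_0$. Call a center *admissible* if $h(x_0)\ge2b^2H$.

**Lemma III.2** (Inward steps). *Let $x_0\in\mathcal C$ and $x,x+e\in\mathcal B$. Then:*

(a) $|h(x+e)-h(x)-\nabla h(x_0)^\top e|\le4r\|e\|H$.

(b) $h_i(x)\ge2b^2H_i$ *for* $i\notin I$.

(c) *If $e=\beta d$ with $\beta\ge0$, then $h_i(x+e)\ge h_i(x)+\beta H_i/2$ for $i\in I$, and $J(x+e)\le J(x)+\beta L$.*

*Proof.* Part (a) follows from the Lipschitz continuity of $\nabla h_i$. For $i\notin I$, Taylor's theorem gives $h_i(x)\ge(1/L-4r)(\|\nabla h_i(x_0)\|+H_i)$, which yields (b). The first claim of (c) follows from (a) and $4r\|d\|\le4rL\le1/2$. The second follows from $\|\nabla J\|\le\|\nabla J(x_0)\|+1$ on $\mathcal B$ and Assumption II.3(i). ∎

Applied at $x_{\rm in}$, the lemma shows that the first center is admissible and has objective value at most $J(x_{\rm in})+4Lb^2$. From now on, fix an epoch with an admissible center.

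Starting from $u_0\ge0$, induction shows that $v=0$ is feasible in (3) and that $u_{t+1}\ge(1-s)u_t\ge0$. Since $(1-s)^T\ge7/8$,
$$0\le u_j\le\tfrac87u_t\quad(j\le t\le T),\qquad0\le w_t\le\tfrac32u_t.\tag{5}$$
The constraints of (3) are affine in $v$, so there are multipliers $\lambda_t\ge0$ with
$$a_t:=v_{t+1}-v_t=-\eta g_t,\qquad\lambda_t^\top(\nabla h(y_t)^\top v_{t+1}+su_t)=0,\tag{6}$$
where $g_t:=\nabla J(y_t)-\nabla h(y_t)\lambda_t$.

**Lemma III.3** (Energy identity). *For every computed index $t$,*
$$E_t=\|v_t\|^2+\sum_{j<t}\|a_j\|^2+2\eta s\sum_{j<t}\lambda_j^\top u_j.\tag{7}$$

*Proof.* By (6),
$$\|v_{t+1}\|^2-\|v_t\|^2+\|a_t\|^2=2a_t^\top v_{t+1}=E_{t+1}-E_t-2\eta s\lambda_t^\top u_t.$$
Summing gives (7). ∎

Thus the filter dissipates energy in proportion to the complementarity residual. Next we show that the look-ahead $v_t/2$ keeps linearization errors from accumulating.

**Lemma III.4** (Prediction error). *Suppose $E_j\le b^2$ for all $j\le t$. Let $\phi$ have $\ell$-Lipschitz gradient and Hessian, and define*
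$$\hat\phi_t=\phi(x_0)+\sum_{j<t}\nabla\phi(y_j)^\top v_{j+1},\qquad\hat\phi_{-1}=\hat\phi_0.$$
*For $\|e\|\le b$, each of the following has absolute value at most $2\ell b^2$:*
$$\phi(x_t)-\hat\phi_t,\qquad\phi(y_t)-\hat\phi_t-\tfrac12(\hat\phi_t-\hat\phi_{t-1}),\qquad\phi(x_t+e)-\hat\phi_t-\nabla\phi(y_t)^\top e.$$

*Proof.* By (7), $\|v_j\|\le b$ for $j\le t$. Hence $x_0,\dots,x_t$ and $y_0,\dots,y_{t-1}$ lie within $r$ of $x_0$. Put $Q=\nabla^2\phi(x_0)$. For $j<t$,
$$\begin{aligned}\phi(x_{j+1})-\phi(x_j)-\nabla\phi(y_j)^\top v_{j+1}&=\int_0^1[\nabla\phi(x_j+\tau v_{j+1})-\nabla\phi(y_j)]^\top v_{j+1}\,d\tau\\&=\tfrac12a_j^\top Qv_{j+1}+\rho_j,\end{aligned}$$
with $|\rho_j|\le\ell rb^2$. The main terms telescope, because
$$\tfrac12a_j^\top Qv_{j+1}=\tfrac14\big(v_{j+1}^\top Qv_{j+1}-v_j^\top Qv_j+a_j^\top Qa_j\big).$$
By (7) and (2), $|\phi(x_t)-\hat\phi_t|\le\ell b^2/4+\ell Trb^2\le\ell b^2$.

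The second quantity vanishes for $t=0$. For $t\ge1$, the segment $[x_t,y_t]$ has length at most $b/2$ and lies within $2b$ of $y_{t-1}$. Replacing $\nabla\phi$ on it by $\nabla\phi(y_{t-1})$ adds at most $\ell b^2$. For the third quantity, the additional error is at most $\int_0^1\ell\|\tau e-v_t/2\|\|e\|\,d\tau\le\ell b^2$. ∎

For $\phi=h_i$, the prediction is $u_{t,i}+2b^2H_i$. For $\phi=J$, it is $J(x_0)-E_t/(2\eta)$. Therefore, as long as no restart has occurred,
$$\begin{gathered}0\le h(x_t)-u_t\le4b^2H,\qquad0\le h(y_t)-w_t\le4b^2H,\\J(x_t)=J(x_0)+O(b^2),\qquad J(y_t)=J(x_0)+O(b^2).\end{gathered}\tag{8}$$

**Proposition III.5** (Safety of the momentum phase). *Every query in Step 1 is feasible. A restart in Step 1 produces an admissible center with objective value at most $J(x_0)-b^2$.*

*Proof.* Feasibility of $y_t$ follows from (5) and (8). At a restart, $\sigma\in[0,1)$, and (7) gives
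$$\|\sigma v_{t+1}\|^2\le\sigma E_{t+1}\le(1-\sigma)E_t+\sigma E_{t+1}=b^2.$$
For $x=x_t+\sigma v_{t+1}$, Lemma III.4 then yields
$$h(x)\ge(1-\sigma)u_t+\sigma u_{t+1}\ge0,\qquad J(x)\le J(x_0)-7Lb^2+2Lb^2.$$
By Lemma III.2, the point $x+4b^2d$ is admissible and has value at most $J(x_0)-Lb^2$. ∎

## IV. Acceleration Without Convexity

We now show that a stalled epoch either makes progress or returns an approximate KKT point. Until Theorem IV.5, the epoch is stalled. Thus $\|v_t\|,\|a_t\|\le b$, and $x_T,y_0,\dots,y_{T-1}$ lie within $r$ of $x_0$.

### A. Multipliers and Safe Restoration

**Lemma IV.1** (Multiplier bounds). *For $t<T$, the multiplier $\lambda_t$ is supported on $I$ and $H^\top\lambda_t\le2L$. Moreover,*
$$\|\nabla h(x)\lambda_t-\nabla J(x_0)\|=O(r),\qquad x\in\mathcal B.\tag{9}$$

*Proof.* If $\lambda_{t,i}>0$, then (6) gives
$$u_{t,i}=-\nabla h_i(y_t)^\top v_{t+1}/s\le8r(\|\nabla h_i(x_0)\|+H_i).$$
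By (5), $h_i(x_0)=u_{0,i}+2b^2H_i\le12r(\|\nabla h_i(x_0)\|+H_i)$. Hence $i\in I$.

Since $\|g_t\|\le b/\eta$,
$$\|\nabla h(x_0)\lambda_t-\nabla J(x_0)\|\le b/\eta+Lr+rH^\top\lambda_t.$$
As $b/\eta+Lr\le1$, Assumption II.3(i) gives
$$H^\top\lambda_t\le d^\top\nabla h(x_0)\lambda_t\le L+Lr\,H^\top\lambda_t.$$
Thus $H^\top\lambda_t\le2L$, and (9) follows. ∎

Reflecting or averaging iterates perturbs a curved constraint by $O(r^2)$, which can greatly exceed the progress $b^2$ of an epoch. The CRC allows this error to be corrected.

**Lemma IV.2** (Restoration). *For each pair $(p,\zeta)$ used in Steps 2 and 3, the point $p'$ is feasible and (4) is solvable. The point $q=\mathcal R(p,\zeta)$ is admissible, and*
$$\|q-p\|=O(r^2),\qquad\lambda_t^\top h(q)\le\tfrac54\lambda_t^\top\zeta+O(b^2)\quad\text{for all }t<T.\tag{10}$$

*Proof.* Each pair has the form $(p,\zeta)=\sum_j\omega_j(z^j,\zeta^j)$, where $\sum_j\omega_j=1$, $\sum_j|\omega_j|\le3$, and each $(z^j,\zeta^j)$ is $(x_T,u_T)$ or some $(y_t,w_t)$. We have
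$$|h(z^j)-\zeta^j|\le4b^2H,\qquad0\le\zeta^j\le6T\zeta.\tag{11}$$
The first bound is (8). The second is immediate for the average. For a reflection, (5) gives $w_t\le\frac{12}7u_T$, so $\zeta=2u_T-w_t\ge\frac27u_T$, and the bound follows. This is where the matched gain is needed.

Expanding $h$ about $x_0$ and using $\|p-x_0\|\le3r$ gives
$$|h(p)-\zeta|\le(6r^2+12b^2)H\le18r^2H.\tag{12}$$
Since $\zeta\ge0$, Lemma III.2 shows that $p'$ is feasible.

We prove solvability of (4) by duality. Fix $\nu$ supported on $I$. Put $f^j=z^j-p$, so that $\|f^j\|\le4r$, and let $y\in[p,z^j]$. By (11) and (12),
$$|\nabla h(y)^\top f^j|\le|h(z^j)-h(p)|+16r^2H\le6T\zeta+O(r^2)H.$$
By Assumption II.3(ii), $(\nabla h(y)-\nabla h(x_0))\nu=\nabla h(y)\theta+\rho$, where $|\theta|\le3Lr|\nu|$ and $\|\rho\|\le3Lr\|\nabla h(x_0)\nu\|$. Consequently,
$$\big|(f^j)^\top(\nabla h(y)-\nabla h(x_0))\nu\big|\le O(r^2)\|\nabla h(x_0)\nu\|+|\nu|^\top\big(O(Tr)\zeta+O(r^3)H\big).\tag{13}$$

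Integrate along $[p,z^j]$ and sum with weights $\omega_j$. Because $\sum_j\omega_jf^j=0$, the quantity $|\nu^\top(\sum_j\omega_jh(z^j)-h(p))|$ is bounded by an expression of the form on the right of (13). So is $|\nu^\top(h(p')-h(p))|$, by Lemma III.2(a). Using (11) and (2), we obtain
$$\nu^\top(\zeta-h(p'))\le Kr^2\|\nabla h(x_0)\nu\|+|\nu|^\top\big(\tfrac14\zeta+13b^2H\big),$$
where $K$ depends only on $L$. In the coordinates $I$, the right side is the support function of the compact convex set
$$\big\{\nabla h(x_0)^\top e+\xi\ \big|\ \|e\|\le Kr^2,\ |\xi|\le\tfrac14\zeta+13b^2H\big\}.$$
This set therefore contains $\zeta-h(p')$, restricted to $I$. Hence (4) is solvable and $\|e\|\le Kr^2$.

It follows that $\|q-p\|=O(r^2)$ and that $p'+e,q\in\mathcal B$. Lemma III.2(a) and (2) give
$$|h_i(p'+e)-\zeta_i|\le\tfrac14\zeta_i+14b^2H_i,\qquad i\in I.$$
By Lemma III.2(b) and (c), adding $32b^2d$ makes $q$ admissible. By (9) and Assumption II.3(i), this last step raises $\lambda_t^\top h$ by at most $32Lb^2$. Since $\lambda_t$ is supported on $I$ and $H^\top\lambda_t\le2L$, we obtain (10). ∎

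### B. Reflection and the Accelerated Rate

Identity (7) controls each multiplier against the slack at the same time. To average the multipliers, we must also control them against later slacks. The reflections provide this control.

**Proposition IV.3** (Descent or complementarity). *If $J(q_t)>J(x_0)-b^2$ for all $t<T$, then $\bar\lambda^\top u_T=O(b^2)$.*

*Proof.* Let $\mathcal L_t=J-\lambda_t^\top h$. By Lemma IV.1, its gradient and Hessian are $3L$-Lipschitz, and $\nabla\mathcal L_t=O(r)$ on $\mathcal B$. Also, $\nabla\mathcal L_t(y_t)=g_t$. By (10) and a second-order Taylor expansion at $y_t$,
$$\begin{aligned}\mathcal L_t(q_t)&=\mathcal L_t(2x_T-y_t)+O(r^3)\\&=4\mathcal L_t(x_T)-3\mathcal L_t(y_t)-2g_t^\top(x_T-y_t)+O(r^3).\end{aligned}$$
By (8),
$$\mathcal L_t(x_T)=J(x_0)-\lambda_t^\top u_T+O(b^2),\qquad\mathcal L_t(y_t)=J(x_0)-\lambda_t^\top w_t+O(b^2).$$
Adding $\lambda_t^\top h(q_t)$, and applying (10) with $\zeta=2u_T-w_t$, gives
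$$J(q_t)\le J(x_0)-\tfrac32\lambda_t^\top u_T+\tfrac74\lambda_t^\top w_t-2g_t^\top(x_T-y_t)+O(b^2).\tag{14}$$

We average (14) over $t$. By (5), (7) and $1/T=8s$,
$$\frac1T\sum_{t<T}\lambda_t^\top w_t\le12s\sum_{t<T}\lambda_t^\top u_t\le\frac{6b^2}\eta.$$
Since $v_0=0$, summation by parts gives
$$\sum_{t<T}a_t^\top(x_T-y_t)=\sum_{j=1}^T\|v_j\|^2-\frac12\sum_{t<T}a_t^\top v_t,$$
which has absolute value at most $\frac32Tb^2$. As $g_t=-a_t/\eta$, the average of $g_t^\top(x_T-y_t)$ is $O(b^2)$. The averaged inequality therefore yields $-b^2\le-\frac32\bar\lambda^\top u_T+O(b^2)$. ∎

**Proposition IV.4** (Quality of the output). *The point $\hat x$ returned in Step 3 is an $(\epsilon,\delta)$-KKT point.*

*Proof.* By (6), $\bar g=-v_T/(\eta T)$, so $\|\bar g\|\le c\epsilon/\eta$. Put $\mathcal L=J-\bar\lambda^\top h$ and $\nu_t=\lambda_t-\bar\lambda$. Then
$$g_t=\nabla\mathcal L(y_t)-\nabla h(y_t)\nu_t.$$
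The gradient and Hessian of $\mathcal L$ are $3L$-Lipschitz, and $\|\hat x-\bar y\|=O(r^2)$. Hence the average of $\nabla\mathcal L(y_t)$ is $\nabla\mathcal L(\hat x)+O(r^2)$.

The vectors $\nu_t$ need not be small, but (9) gives $\nabla h(x_0)\nu_t=O(r)$. Assumption II.3(ii) then provides $\theta_t$ with $|\theta_t|\le Lr(\lambda_t+\bar\lambda)$ and
$$\nabla h(y_t)\nu_t=\nabla h(x_0)\nu_t+\nabla h(y_t)\theta_t+O(r^2).$$
Since $H^\top|\theta_t|=O(r)$, we may replace $\nabla h(y_t)\theta_t$ by $\nabla h(\hat x)\theta_t$ within the same error. The terms $\nabla h(x_0)\nu_t$ average to zero. With $\hat\lambda=\bar\lambda+\bar\theta$, we obtain from (2)
$$\|\nabla J(\hat x)-\nabla h(\hat x)\hat\lambda\|\le\|\bar g\|+O(r^2)=O(c\epsilon).$$

Because $|\bar\theta|\le2Lr\bar\lambda$, we have $0\le\hat\lambda\le2\bar\lambda$. The point $\hat x$ is feasible by Lemma IV.2, and $\bar w\le\frac{12}7u_T$ by (5). Thus (10) and Proposition IV.3 give
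$$\hat\lambda^\top h(\hat x)\le\tfrac52\bar\lambda^\top\bar w+O(b^2)=O(b^2)=O(c^2\delta).$$
For small $c$, the two residuals are at most $\epsilon$ and $\delta$. ∎

**Theorem IV.5** (Safe acceleration without convexity). *Let Assumptions II.1 and II.3 hold, with $0<\epsilon\le1$ and $\delta\ge\epsilon^2$. There are constants $c,C>0$, depending only on $L$, such that the restarted A-SGF is safe and returns an $(\epsilon,\delta)$-KKT point after at most*
$$C\Delta\big(\epsilon^{-7/4}+\epsilon^{-1}\delta^{-1/2}\big)$$
*queries.*

*Proof.* By induction, Proposition III.5 and Lemma IV.2 show that all centers are admissible and all queries are feasible. Each restart lowers $J$ by at least $b^2$. There are therefore at most $\Delta/b^2+4L+1$ epochs, and Proposition IV.4 applies to the last one.

Initialization uses one query, and each epoch uses at most $3T+1$. Since $b\le1\le\Delta$, the total is
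$$O\Big(\frac{\Delta T}{b^2}\Big)=O\Big(\frac{\Delta}{c^2\epsilon^2T}\Big).$$
The claim follows from $1/T\le2\max\{\epsilon^{1/4},\epsilon/\sqrt\delta\}$. ∎

## V. A Worst-Case Example

We now show that Theorem IV.5 is optimal. The construction uses a chain and a resisting oracle, as in [17], with blocks as in [10]. A known box cannot be rotated, so we hide the chain along directions close to the coordinate axes.

For integers $M,N\ge1$, put $m=MN$. Index $\xi\in\mathbb R^m$ lexicographically by $(l,j)\in[N]\times[M]$, and set $\xi_{0,M}:=1$. Define
$$Q(\xi)=\frac12\sum_{l=1}^N\sum_{j=1}^{M-1}(\xi_{l,j+1}-\xi_{l,j})^2-\frac1M\sum_{l=1}^N\xi_{l-1,M}\,\xi_{l,1}.$$
Then $Q(0)=0$, $\|\nabla^2Q\|\le4$, and $Q\ge-N/M$ on $[0,1]^m$. If $\xi$ is supported on the first $i-1$ coordinates, then $\nabla Q(\xi)$ is supported on the first $i$.

For $U\in\mathbb R^{n\times m}$ with orthonormal columns $U_1,\dots,U_m$, let
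$$F_U(x)=Q(U^\top x)+\tfrac12\big(\|x\|^2-\|U^\top x\|^2\big),$$
and set
$$\epsilon_0=\frac1{64M^{3/2}},\qquad\delta_0=\frac1{32M},\qquad\omega=\frac{\epsilon_0}{22m}.$$

**Lemma V.1** (The whole chain is needed). *Suppose $\|U-P\|\le\omega$, where the columns of $P$ are distinct coordinate vectors. Then $F_U\ge-2N/M$ on $[0,1]^n$. Moreover, every $(\epsilon_0,\delta_0)$-KKT point $x$ of $F_U$ on $[0,1]^n$ satisfies $U_m^\top x>0$.*

*Proof.* For $x$ in the box, put $\xi=P^\top x$ and $X=\|x-P\xi\|$, so that $\|x\|^2\le m+X^2$. The Hessians of $F_U$ and $F_P$ differ by at most $10\omega$, and their linear terms by at most $\omega$. Hence
$$|F_U(x)-F_P(x)|\le\tfrac{\epsilon_0}2(1+X^2),\qquad\|\nabla F_U(x)-\nabla F_P(x)\|\le\tfrac{\epsilon_0}2(1+X).\tag{15}$$
Since $F_P(x)=Q(\xi)+X^2/2$, the first claim follows.

The constraints are affine, so an $(\epsilon_0,\delta_0)$-KKT point satisfies
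$$\nabla F_U(x)^\top(x'-x)\ge-\epsilon_0\|x'-x\|-\delta_0,\qquad x'\in[0,1]^n.\tag{16}$$
Taking $x'=P\xi$ gives $X^2\le(\epsilon_0+\frac{\epsilon_0}2(1+X))X+\delta_0$, which forces $X\le1$. By (15), inequality (16) then holds for $F_P$ with $2\epsilon_0$ in place of $\epsilon_0$.

Now obtain $x'$ from $x$ by setting every coordinate of block $l$ to $1$. The coupling with block $l+1$, if present, contributes a nonpositive term to $\nabla F_P(x)^\top(x'-x)$. Therefore
$$\sum_{j<M}(\xi_{l,j+1}-\xi_{l,j})^2+\frac{\xi_{l-1,M}(1-\xi_{l,1})}M\le2\epsilon_0\sqrt M+\delta_0=\frac1{16M}.$$
If $\xi_{l-1,M}\ge1/2$, this gives $\xi_{l,1}\ge7/8$. By Cauchy–Schwarz it also gives $|\xi_{l,M}-\xi_{l,1}|\le1/4$. Thus $\xi_{l,M}\ge1/2$. Induction yields $\xi_{N,M}\ge1/2$, and so $U_m^\top x\ge1/2-\omega(\sqrt m+1)>0$. ∎

**Theorem V.2** (The cost of complementarity). *Let $\Delta\ge1$ and $0<\epsilon^2\le\delta\le2^{-17}\Delta$. For every deterministic method, safe or not, there is a quadratic objective on a known box such that:*

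(a) *Assumptions II.1 and II.3 hold with $L=1$, $H=0$ and $x_{\rm in}=0$.*

(b) *None of the first $2^{-18}\Delta\,\epsilon^{-1}\delta^{-1/2}$ points that the method queries or outputs is an $(\epsilon,\delta)$-KKT point.*

*Proof.* Set
$$M=\lceil\sqrt\delta/\epsilon\rceil,\qquad N=\lfloor2^{-17}\Delta/\delta\rfloor,\qquad\beta=256\,\epsilon M^{3/2},$$
and let $J(x)=\frac{\beta^2}4F_U(x/\beta)$ on $[0,\beta]^n$. Its gradient is $1$-Lipschitz. Since $4\epsilon/\beta=\epsilon_0$ and $4\delta/\beta^2\le\delta_0$, an $(\epsilon,\delta)$-KKT point of $J$ rescales to an $(\epsilon_0,\delta_0)$-KKT point of $F_U$.

We build $U$ while the method runs, treating its output as a final query. Let $x^j$ be the $j$th rescaled query, with $j\le m$. Let $\Pi$ be the orthogonal projector onto the span of $x^1,\dots,x^j,U_1,\dots,U_{j-1}$. Its trace is less than $2m$. Hence some coordinate vector $P_j$, not used before, has $\|\Pi P_j\|^2\le2m/(n-m)$.

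Define $U_j$ by normalizing $P_j-\Pi P_j$. Then $\|U_j-P_j\|\le2\|\Pi P_j\|$. If $n$ is fixed large enough in advance,
$$\|U-P\|^2\le\frac{8m^2}{n-m}\le\omega^2.$$

By construction, $U_i^\top x^j=0$ for all $i\ge j$. The support property of $\nabla Q$ shows that the answer to query $j$ depends only on $U_1,\dots,U_j$. All answers are therefore consistent with the final $U$. Since $U_m^\top x^j=0$ for $j\le m$, Lemma V.1 excludes the first $m$ points. This proves (b), because $m=MN\ge2^{-18}\Delta\,\epsilon^{-1}\delta^{-1/2}$.

Finally, Lemma V.1 and $M\le2\sqrt\delta/\epsilon$ bound the initial gap by
$$\frac{\beta^2N}{2M}=2^{15}\epsilon^2M^2N\le2^{17}\delta N\le\Delta.$$
The constraints are affine, so (a) follows. ∎

For the other term we use [10, Theorem 5.2], which implies the following. There is $c_0>0$ such that, for $\Delta\ge1$ and $\epsilon\le c_0$, every deterministic first-order method needs at least $c_0\Delta\epsilon^{-7/4}$ queries to reach $\|\nabla J\|\le\epsilon$ on some unconstrained $J$ with $1$-Lipschitz gradient and Hessian and initial gap at most $\Delta$.

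**Corollary V.3** (Solution of Problem 1). *Fix $L\ge1$. For $\Delta\ge1$, all sufficiently small $\epsilon$ and all $\delta\ge\epsilon^2$, the deterministic query complexity of Problem 1, over all $n$ and $k$, is*
$$\Theta\big(\Delta\,\epsilon^{-7/4}+\Delta\,\epsilon^{-1}\delta^{-1/2}\big).$$
*The order is the same whether or not methods are required to be safe.*

*Proof.* Theorem IV.5 gives the upper bound. The result of [10], with the single constraint $h\equiv1$, gives the first term of the lower bound. The second term dominates only when $\delta\le\epsilon^{3/2}$, and then Theorem V.2 applies. ∎

**Remark V.1.** By Remark II.1, finding a feasible point at which the SGF with gain $\alpha\le1$ has $-\dot J\le\epsilon^2$ takes $\Theta\big(\Delta\epsilon^{-2}(\sqrt\alpha+\epsilon^{1/4})\big)$ queries. The best possible speedup over $\epsilon^{-2}$ is thus of order $1/\sqrt\alpha$, until it reaches the unconstrained limit $\epsilon^{-1/4}$. •

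## VI. Conclusion

Under uniform MFCQ and CRC, a restarted A-SGF with a rate-matched barrier is an optimal deterministic first-order method for nonconvex constrained optimization, and it never queries an infeasible point. The unconstrained rate persists down to the complementarity tolerance $\epsilon^{3/2}$ and degrades as $\delta^{-1/2}$ below it. These results count exact queries and do not include the work of solving the QPs. In the lower bound, the dimension and the number of constraints grow as the tolerances shrink. We do not determine the optimal rates for randomized methods or under MFCQ alone.
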